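\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}_n}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Vinf}{(V$^\infty$)}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\epf}{\hfill$\square$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{\bf Functional Data with Systematically Missing Parts:\\ The Case of an Unknown Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that the distribution of differentiable random curves can be recovered under nonignorable missingness without knowing which features of the curves cause it. The probability that a curve is complete may be any continuous functional of the entire curve that is bounded away from zero. The complete curves then identify the population law, provided that the derivative has full conditional support and that its $k$-th order interactions over short neighbouring intervals are $o(k^{-1/2})$. This threshold is sharp. The condition covers Markov, Gaussian, Gaussian copula and random effects models, and the result has no counterpart for random vectors. For curves with a nonparametric Markov derivative, exchanging the continuations of two curves where their slopes cross gives a convex likelihood that involves only the mechanism. It yields consistent mean and covariance estimators under every Lipschitz mechanism of this kind, $\sqrt n$-consistent estimators in parametric and semiparametric models of the mechanism, and an exact, consistent test of the missing-completely-at-random assumption.
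\end{abstract}

\section{Introduction}\label{sec:int}
Many samples of functional data contain curves that are recorded on only a part of their domain. Standard methods for such samples assume that the parts are Missing Completely At Random (MCAR); see \citet{Kra}, \citet{DH} and \citet{KL}. \citet{LR} showed that derivatives can remove a selection bias. Under their Violation (V), the observation pattern may depend on the vertical shift of a curve, while the rest of the curve is independent of the pattern. They estimate the moments of the derivative and integrate, starting from a point at which all curves are observed. Their Violation (V$^K$) replaces the shift by $K$ monomial components. More recently, \citet{OHKL} constructed general MCAR tests, and \citet{AHO} treated Gauss--Markov curves under a dropout rule that is missing at random.

These corrections require knowing what the missingness depends on. The same holds in much of the multivariate literature, since a nonignorable mechanism cannot in general be told apart from an ignorable one \citep{Mol}. One usually names a variable that is excluded from the mechanism, as with shadow variables \citep{DHa,LMT} or the no-self-censoring model \citep{MST}. Alternatively, one takes a parametric population law \citep{MDG}. In particular, Gaussian parameters can be estimated under any mechanism with observation probabilities bounded away from zero, whereas this is impossible in nonparametric classes defined by moment or tail conditions \citep{Ma,Ver}.

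\citet{LR} regarded the use of derivatives as a class of missing data methods peculiar to functional data. We ask how far this class reaches, and find that the mechanism can be left unspecified apart from continuity and positivity. The reason is again a vertical shift. Take $k$ short intervals near a point $t$. Raising the slope in any one of them shifts the curve after $t$, and a continuous mechanism cannot tell which interval was responsible. If it reacts to the shift at all, it creates a $k$-way interaction between the intervals of size at least a constant times $k^{-1/2}$. It can therefore be separated from every population law whose own interactions are of smaller order. Our main result, Theorem \ref{th:id}, proves this and shows that the order $k^{-1/2}$ is exact.

The argument needs a continuous domain. On a finite grid, suppose that the increments of a vector form a Markov chain. Reweighting by a bounded positive continuous function of the last increment gives another such chain, so selection and dynamics are confounded. For a curve, the slope at a point is not a continuous functional on $L^2$, and this confounding disappears.

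The closest earlier idea is that of \citet{ED}, who use conditional independences in a discrete population to obtain generic identification under a structured selection mechanism. \citet{Zhe} recover the graph of the selection in a finite sequence, but not the population law. Our interactions are the log odds ratios of \citet{Bar}; their use for identification is familiar from capture--recapture studies \citep{Fie}. Our estimators combine the path switching of \citet{KM} with the pairwise conditioning of \citet{Kal} and \citet{LQ}.

Like \citet{LR}, we assume that the recorded parts are observed without noise. Our model does not contain theirs: they restrict the mechanism and leave the law of the curves free, while we restrict the local dependence of the derivative and leave the mechanism essentially free.

Section \ref{sec:met} presents the identification theorem, the estimators and some generalizations. Section \ref{sec:test} gives the test, and Section \ref{sec:ex} gives examples and counterexamples. All proofs are in Appendix \ref{sec:app}.

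\section{Methodology}\label{sec:met}
\subsection{General Setup}
Let $(X_i,O_i)$, $i=1,\dots,n$, be independent copies of $(X,O)$. Here $X$ is a random element of $C^1[0,1]$ with law $P$ and derivative $Y=X'$, and $O(t)$ indicates whether $X(t)$ is observed. The mean and covariance functions, when they exist, are $\mu$ and $\sigma$. Put $R=1$ if the curve is complete and $R=0$ otherwise. With $\pi(x)=\mathbb P(R=1\mid X=x)$, the law of a complete curve is
\[
Q(dx)=\frac{\pi(x)P(dx)}{\E\pi(X)}.
\]
We assume nothing about the patterns of the incomplete curves, and consider the following class of mechanisms.
\begin{itemize}
\item[\Vinf] $\pi$ is continuous on $L^2=L^2([0,1])$ and $\inf\pi>0$.
\end{itemize}
Thus $\pi$ may depend nonlinearly on all basis coefficients of $X$ at once. An example is dropout with a bounded hazard $\lambda(t,x)$ that is continuous in the whole curve $x$, including its unobserved future. Then $\pi(x)=\exp\{-\int_0^1\lambda(t,x)dt\}$.

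A \emph{window} is a compact interval of positive length in $(0,1)$. Given disjoint windows $I_1,\dots,I_k$, we call $Y|_{I_1},\dots,Y|_{I_k}$ the \emph{blocks}. The \emph{exterior} consists of $X(0)$ and the values of $Y$ outside the windows. By continuity, it determines the end values of each block.
\begin{itemize}
\item[(A1)] For every window $I$, almost surely, the conditional law of $Y|_I$ given the exterior has as its support, in the supremum norm, all continuous functions on $I$ with these end values.
\end{itemize}
This excludes finite dimensional and analytic curves, whose missing parts could be extrapolated.

\subsection{Identification}
For a function $G$ of $k$ blocks, and two values $y_j^0,y_j^1$ of each block, define the factorial contrast
\[
\Gamma G=2^{-k}\sum_{\varepsilon\in\{0,1\}^k}(-1)^{\varepsilon_1+\dots+\varepsilon_k}\,G(y_1^{\varepsilon_1},\dots,y_k^{\varepsilon_k}).
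\]
It vanishes if $G$ does not depend on one of the blocks.

\begin{definition}[Interactions]
Let $k\ge2$. Let $\nu$ be the conditional law of the blocks given the exterior, with marginals $\nu_1,\dots,\nu_k$. If $\nu$ is almost surely equivalent to $\nu_1\otimes\dots\otimes\nu_k$, with density $q$, put
\[
\iota(I_1,\dots,I_k)=\operatorname{ess\,sup}|\Gamma\log q|,
\]
where the essential supremum is over the exterior and independent draws $y_j^0,y_j^1$ from $\nu_j$. Otherwise put $\iota(I_1,\dots,I_k)=\infty$. The $k$-th order interaction at $t\in(0,1)$ is
\[
\iota_k(t)=\lim_{\delta\downarrow0}\ \sup\{\iota(I_1,\dots,I_k):\ I_1,\dots,I_k\subset(t-\delta,t+\delta)\}.
\]
\end{definition}
\begin{itemize}
\item[(A2)] For almost every $t$, $\sqrt k\,\iota_k(t)\to0$ as $k\to\infty$.
\end{itemize}
We say that $P$ has \emph{order $r$} if $\iota(I_1,\dots,I_k)=0$ for all $k>r$ and all disjoint windows. Any finite order implies (A2). A Markov derivative gives order one, and the Gaussian laws of Section \ref{sec:ex} have order two.

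Let $e_t$ be the indicator function of $(t,1]$. A tilde marks the quantities of a second model.

\begin{theorem}\label{th:id}
(a) Let $(P,\pi)$ and $(\tilde P,\tilde\pi)$ satisfy (A1) and \Vinf{} and give the same law $Q$. Then $F=\log\pi-\log\tilde\pi$ satisfies, for all $k\ge2$ and $t\in(0,1)$,
\begin{equation}\label{eq:main}
\sup_{x\in L^2,\,s\in\R}|F(x+se_t)-F(x)|\le4\sqrt k\,\{\iota_k(t)+\tilde\iota_k(t)\}.
\end{equation}
If both laws satisfy (A2), then $P=\tilde P$.

(b) For every $\eta>0$ there are two models satisfying (A1), \Vinf{} and $\sup_{k,t}\sqrt k\,\iota_k(t)\le\eta$ that have different mean functions and give the same law of the observed data $(O,OX)$. In both, every curve is observed on $[0,1/2]$.
\end{theorem}

Under (A1), (A2) and \Vinf, the complete curves alone thus determine $\mu$, $\sigma$ and the whole of $P$. Together with $\mathbb P(R=1)$ they determine $\pi$. There need be no point at which all curves are observed. If (A2) holds only approximately, \eqref{eq:main} bounds the disagreement between two compatible mechanisms.

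The lower bound on $\pi$ is used along unbounded lines in $L^2$, which is a form of identification at infinity \citep{Cha}. Theorem \ref{th:gen}(b) dispenses with it, and Theorem \ref{th:rootn} shows that regular rates are attainable in submodels.

\subsection{Crossing Estimators}
For estimation we assume that the derivative is a Markov process. Its transition law is unknown and will not be estimated.
\begin{itemize}
\item[(M)] Given $X(0)$ and $Y|_{[0,t]}$, the path $Y((t+\cdot)\wedge1)$ has law $\kappa_{t,Y(t)}$ on $C[0,1]$, where $\kappa_{t,y}$ is weakly continuous in $(t,y)$.
\end{itemize}
This holds for every diffusion $Y$ with Lipschitz coefficients, time-dependent or not.

For two curves and $s\in[0,1]$, let $\tau_s=\inf\{t\ge s:x_1'(t)=x_2'(t)\}\wedge1$. Define $x_1^*=x_1$ on $[0,\tau_s]$ and
\[
x_1^*(t)=x_1(\tau_s)+\int_{\tau_s}^tx_2'(z)dz\qquad\text{for }t>\tau_s,
\]
and define $x_2^*$ symmetrically. The swap $(x_1,x_2)\mapsto(x_1^*,x_2^*)$ is an involution that preserves $P\otimes P$ (Lemma \ref{lem:swap}). For a functional $f$, write
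\[
D_sf(x_1,x_2)=f(x_1^*)+f(x_2^*)-f(x_1)-f(x_2).
\]
Suppose that two complete curves are known only up to the swap. The log odds of the swapped version are then $D_s\log\pi$, whatever $P$ is. With $\ell(u)=\log(1+e^u)$, this gives the convex loss
\[
L_n(f)=\frac1{n(n-1)}\sum_{i\ne j}R_iR_j\int_0^1\ell\{D_sf(X_i,X_j)\}ds.
\]
Slopes cross exactly with positive probability, so no bandwidth is needed to match the curves.

\begin{definition}[Crossing estimators]
Given an estimator $\widehat f$ of $\log\pi$ up to a constant, let $w_i=R_ie^{-\widehat f(X_i)}/\sum_jR_je^{-\widehat f(X_j)}$ and
\[
\widehat\mu(t)=\sum_iw_iX_i(t),\qquad
\widehat\sigma(s,t)=\sum_iw_iX_i(s)X_i(t)-\widehat\mu(s)\widehat\mu(t).
\]
\end{definition}

Let $\|f\|_\BL$ be the sum of the supremum norm and the Lipschitz constant of $f$ on $L^2$. The first choice of $\widehat f$ uses no model for the mechanism.

\begin{theorem}\label{th:cons}
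Assume (A1), (M), $\E\|X\|_{C^1}^4<\infty$ and $\|\log\pi\|_\BL<\infty$. Let $\widehat f$ be a measurable minimizer, up to $1/n$, of $L_n(f)+(\log n)^{-1/4}\|f\|_\BL$. Then $\|\widehat\mu-\mu\|_\infty+\|\widehat\sigma-\sigma\|_\infty\to0$ in probability.
\end{theorem}

In this generality, uniform rates are at best logarithmic (Proposition \ref{pr:lim}). The parametric rate returns when $\pi$ is modelled, with $P$ still nonparametric.

\begin{theorem}\label{th:rootn}
Assume (A1), (M) and $\E\|X\|_{C^1}^4<\infty$. Let $\widehat f$ minimize $L_n$ over the space $\mathcal F_n$ specified below; a minimizer exists with probability tending to one.

(a) Let $\log\pi$ belong to a known finite dimensional space $\mathcal F_n=\mathcal F$ of bounded continuous functionals on $L^2$ that contains the constants. Then $\sqrt n(\widehat\mu-\mu,\widehat\sigma-\sigma)$ converges weakly, in the supremum norm, to a centered Gaussian process.

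(b) Let $\log\pi(X)=g(\xi)$, where $\xi=(\langle X,\psi_j\rangle)_{j\le K}$ with known $\psi_j\in L^2$. On a known cube $\mathcal K=[-a,a]^K$, let $g$ be an unknown function with $2K$ continuous derivatives. Outside $\mathcal K$, let it belong to a known finite dimensional space $\mathcal T$ of bounded measurable functions that contains the constants. Assume that $\xi$ has a density that is bounded on $\mathcal K$ and, given the exterior of any window, a conditional density that is locally bounded away from zero. Let $\mathcal F_n$ consist of the functions of $\xi$ that lie in $\mathcal T$ outside $\mathcal K$ and are polynomials of degree below $2K$ on each of $\lceil n^{1/(4K)}\rceil^K$ congruent subcubes. Then
\[
\|\widehat\mu-\mu\|_\infty+\|\widehat\sigma-\sigma\|_\infty=O_p(n^{-1/2}).
\]
\end{theorem}

For monomials $\psi_j$, part (b) concerns the same components as Violation (V$^K$). It does not require the rest of the curve to be independent of the observation pattern, a requirement that typically fails when these components are correlated with the rest.

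\subsection{Generalizations}\label{sec:gen}
Call $P$ of \emph{Markov type} if, for some $m\ge0$, $Y$ has $m$ continuous derivatives and $(Y,\dots,Y^{(m)})$ is Markov in the filtration generated by $X(0)$ and $Y$. When a part of the domain is always observed, \Vinf{} can be relaxed in two directions.

\begin{theorem}\label{th:gen}
(a) Consider all models in which $P$ has finite order and satisfies (A1), and $\pi$ is bounded away from zero and continuous on $C[0,1]$. In this class, $P$ is determined by $Q$ and the law of $X(0)$.

(b) Consider all models in which $P$ is of Markov type and satisfies (A1), and $\pi(x)=g(\langle x,\psi_1\rangle,\dots,\langle x,\psi_K\rangle)$. Here $K$, the real-analytic functions $\psi_j$ on $[0,1]$, and the continuous link $g>0$ are all unknown. In this class, $P$ is determined by $Q$ and the law of $X|_{[0,d_{\min}]}$, for any $d_{\min}\in(0,1)$.
\end{theorem}

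Part (a) admits mechanisms that depend on the maximum of the curve or on its values at unobserved points. It can also be applied to the primitive $\int_0^tX$, which starts at zero. This covers curves that are themselves diffusions, with mechanisms depending on finitely many unknown scores with $C^1$ weights, because integration by parts makes such scores continuous in the primitive. Part (b) admits logistic and probit links.

Increasing curves, such as the price curves of \citet{LR}, violate (A1). Suppose instead that $Y>0$ and that the conditional supports in (A1) contain all \emph{positive} continuous functions with the given end values. Then Theorems \ref{th:cons}, \ref{th:rootn}(a), \ref{th:gen}(a) and \ref{th:test} remain valid; see the end of the appendix.

Finally, suppose that the curves are observed on $[0,d]$, where $d$ has a density, so that none is complete. Assume that $\mathbb P(d>b\mid X)/\mathbb P(d>b)\to w(X)$ in $L^1(P)$ as $b\uparrow1$, with $\log w$ bounded and continuous on $L^2$. For each $t<1$, the observable law of $X|_{[0,t]}$ given $d>b$ converges to its law under $wP$. Hence $wP$ is identified, and Theorem \ref{th:id}(a) applies with $\pi$ proportional to $w$.

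\section{An Exact Test for Violation \Vinf}\label{sec:test}
The tests of \citet{OHKL} compare the observed parts of curves with different patterns. As these authors point out, without assumptions on $P$ no test has power against alternatives whose observed data are compatible with MCAR. Under (M), every nonconstant mechanism in \Vinf{} can be detected, including those that act only through the missing parts.

Split the complete curves, in their order of appearance, into $m$ disjoint pairs. Draw independent uniform variables $S_1,\dots,S_m$ on $[0,1]$. Let $W$ be a Brownian motion, and regard $\Phi(x)=\exp(i\langle W,x\rangle)$ as an element of the $L^2$-space of Wiener measure. Its inner products are explicit:
\[
\langle\Phi(x),\Phi(z)\rangle=\exp\Big\{-\frac12\int_0^1\Big(\int_t^1(x-z)\Big)^2dt\Big\}.
\]
Let $V_j$ be the value of $D_{S_j}\Phi$ at the $j$-th pair, and put
\[
\widehat p=2^{-m}\,\#\Big\{\varepsilon\in\{-1,1\}^m:\ \Big\|\sum_j\varepsilon_jV_j\Big\|\ge\Big\|\sum_jV_j\Big\|\Big\}.
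\]

\begin{theorem}\label{th:test}
Assume (M). Under MCAR, $\mathbb P(\widehat p\le\alpha)\le\alpha$ for all $n$ and $\alpha\in(0,1)$. If (A1) and \Vinf{} hold and $\pi(X)$ is not almost surely constant, then $\widehat p\to0$ in probability.
\end{theorem}
A rejection is evidence against MCAR only to the extent that (M) is credible.

\section{Examples and Counterexamples}\label{sec:ex}
Let $P_0$ be the law under which $X(0)$ and $Y(0)$ are standard normal, $W=Y-Y(0)$ is a Brownian motion, and the three are independent.

\begin{proposition}\label{pr:ex}
Every law equivalent to $P_0$ satisfies (A1). Moreover:
\begin{itemize}
\item[(a)] Laws of Markov type have order one.
\item[(b)] Let $P$ be equivalent to a law $P_1$ of Markov type. Suppose that $\log(dP/dP_1)$ is a limit in probability of finite sums whose terms each depend on $X(0)$ and at most $r\ge1$ values of $Y$. Then $P$ has order $r$. In particular, Gaussian laws equivalent to $P_0$ have order two.
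\item[(c)] Let $dY=b(\Theta,Y)dt+dW$, with initial values as under $P_0$, an independent random effect $\Theta$ of arbitrary law, $b(\theta,\cdot)\in C^1$, and $b$ and $\partial_yb$ bounded. Then (A1) holds and $\iota_k(t)=0$ for all $k$ and $t$.
\item[(d)] Condition (A1) and all interactions are unchanged if $Y(t)$ is replaced by $\gamma(t,Y(t))$, where $\gamma$ is continuous and each $\gamma(t,\cdot)$ is an increasing bijection of $\R$.
\item[(e)] Every law equivalent to $P_0$ is a limit in total variation of laws satisfying (A1) and (A2).
\item[(f)] Model (c) without $\Theta$ meets all conditions on $P$ in Theorem \ref{th:rootn}(b), for any linearly independent analytic $\psi_j$.
\end{itemize}
\end{proposition}

By the Cameron--Martin theorem, (b) covers any Gaussian process with $C^2$ paths, whatever its mean and covariance, plus an arbitrarily small independent multiple of a curve with law $P_0$. Part (d) extends this to Gaussian copula models for the derivative.

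\begin{proposition}\label{pr:lim}
Even if all curves are observed on $[0,1/2]$, the mean is not identified among laws of order two satisfying (A1) when either (a) continuity or (b) the lower bound is dropped from \Vinf. (c) Over the models of Theorem \ref{th:cons} with $\|\log\pi\|_\BL$ and $\E\|X\|_{C^1}^4$ bounded by a sufficiently large constant, no estimator of $\mu$ has error uniformly $o_p((\log n)^{-1/2})$.
\end{proposition}

We leave open the exact minimax rate in (c) and the construction of estimators without (M).

\appendix
\section{Appendix}\label{sec:app}
\subsection{Identification}
A \emph{move} on a window $I$ is a function $u\in C^1[0,1]$ with $u(0)=0$ and $u'=0$ outside $I$. Its height is $u(1)$. Let $\Delta_uF(x)=F(x+u)-F(x)$, and let $\Sigma$ be the support of $P$ in $C^1[0,1]$. We write $x[y]$ for the curve that has the exterior of $x$ and the blocks $y$.

\begin{lemma}\label{lem:move}
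Assume (A1).

(i) If $x\in\Sigma$ and $u$ is a move, then $x+u\in\Sigma$. In particular, $\Sigma$ is dense in $L^2$.

(ii) Let $\tilde P=e^FP$, with $F$ continuous on $C^1[0,1]$. For $k\ge2$, $x\in\Sigma$ and moves $u_j$ on disjoint windows $I_j$,
\[
|\Delta_{u_1}\cdots\Delta_{u_k}F(x)|\le2^k\{\iota(I_1,\dots,I_k)+\tilde\iota(I_1,\dots,I_k)\}.
\]
\end{lemma}

\pf{Lemma \ref{lem:move}}
(i) Fix the window of $u$. For almost every $x$, the conditional law of the block is carried by the closed set $\{y:x[y]\in\Sigma\}$. By (A1), this set contains every continuous $y$ with the right end values. So $x+u\in\Sigma$ for almost every $x$, and for all $x\in\Sigma$ because sets of full measure are dense in $\Sigma$. Moves are dense in $L^2$, which gives the second claim.

(ii) We may assume that the right side is finite. Given the exterior, $\tilde\nu(dy)$ is proportional to $e^{F(x[y])}\nu(dy)$. Hence $\tilde\nu_j$ and $\nu_j$ are equivalent, and almost everywhere
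\begin{equation}\label{eq:q}
\log\tilde q(y)-\log q(y)=F(x[y])-\sum_j\log\frac{d\tilde\nu_j}{d\nu_j}(y_j)+\text{const}.
\end{equation}
The contrast removes all terms on the right but the first. Thus $|\Gamma F(x[\cdot])|\le\iota+\tilde\iota$ for almost all $y^0,y^1$. Each $\nu_j$ is a mixture of conditional laws given the exterior of $I_j$ alone, all with the same end values, so it has full support by (A1). By continuity, for almost every $x$ the bound holds for all $y^0,y^1$. Take $y_j^0=x'|_{I_j}$ and $y_j^1=y_j^0+u_j'$, and extend to $x\in\Sigma$ by continuity.\epf

\medskip
The next lemma is an inequality of the type studied by \citet{Whi}. We include a proof.

\begin{lemma}\label{lem:whi}
Let $g:\R\to\R$ be bounded and continuous, with $|\Delta_h^kg(s)|\le2^kc$ for all $s,h$. Then $|g(s)-g(0)|\le4\sqrt k\,c$ for all $s$.
\end{lemma}

\pf{Lemma \ref{lem:whi}}
With $m=\lfloor k/2\rfloor$,
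\[
\Delta_h^kg(s-mh)-\Delta_h^kg(-mh)=\sum_{j=0}^k(-1)^{k-j}\binom kj\big\{g(s+(j-m)h)-g((j-m)h)\big\}.
\]
Average over $h\in[0,H]$. Since $g$ is bounded, each term with $j\ne m$ has average $O(|s|/H)$. Letting $H\to\infty$ gives $\binom km|g(s)-g(0)|\le2^{k+1}c$. Finally, $\binom km\ge2^k/(2\sqrt k)$.\epf

\pf{Theorem \ref{th:id}}
(a) Equality of the laws of the complete curves gives $\tilde P=e^{F+c}P$ for a constant $c$. Fix $x\in\Sigma$ and $s,h\in\R$. Take $k$ disjoint windows in $(t-\delta,t+\delta)$, with nondecreasing moves $u_j$ of height one on them. Apply Lemma \ref{lem:move}(ii) at $x+su_1\in\Sigma$ to the moves $hu_1,\dots,hu_k$. As $\delta\downarrow0$, every $u_j$ tends to the same limit $e_t$ in $L^2$. Hence the bounded continuous function $g(s)=F(x+se_t)$ satisfies
\[
|\Delta_h^kg(s)|\le2^k\{\iota_k(t)+\tilde\iota_k(t)\}.
\]
Lemma \ref{lem:whi} gives \eqref{eq:main} for $x\in\Sigma$, and density gives it for $x\in L^2$. Under (A2), $F$ is therefore invariant under adding multiples of $e_t$, for almost every $t$. These functions span a dense subspace of $L^2$, so $F$ is constant and $\tilde P=P$.

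(b) Let incomplete curves be observed on $[0,1/2]$, and take $(P_0,\pi\equiv1/2)$ as the first model. Suppose that under $P_0$ the variable $G=G(X)$ is independent of $X|_{[0,1/2]}$, with $\E e^G=1$ and $e^{-G}\le2$. Put
\begin{equation}\label{eq:alt}
\tilde P=e^GP_0,\qquad\tilde\pi=e^{-G}/2.
\end{equation}
Then $\tilde\pi\tilde P=P_0/2$, and $(1-\tilde\pi)\tilde P=\tilde P-P_0/2$ has the same restriction to $[0,1/2]$ as $P_0/2$. So the observed data have the same law in both models.

Choose $\psi\ne0$ in $L^2$ that vanishes on $[0,1/2]$ and is orthogonal to $1$ and $t$. Under $P_0$, the score $\zeta=\langle X,\psi\rangle$ depends only on the increments of $W$ after $1/2$, so it is independent of $X|_{[0,1/2]}$. Scale $\psi$ so that $\zeta$ is standard normal. Let $\Lambda$ be the logistic function, assume $\eta\le\log2$ without loss of generality, and take $G=\eta\Lambda(\zeta)-\log\E e^{\eta\Lambda(\zeta)}$. Then \Vinf{} holds, and $\zeta$ has positive mean under $\tilde P$.

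By Proposition \ref{pr:ex}, both laws satisfy (A1) and $P_0$ has order one. By \eqref{eq:q}, each contrast of $\log\tilde q$ has the form $\eta\,\E[(-1)^{\varepsilon_1+\dots+\varepsilon_k}\gamma(\varepsilon)]$. Here $\varepsilon$ is uniform on $\{0,1\}^k$ and $\gamma(\varepsilon)=\Lambda(c+\sum_j\varepsilon_jh_j)$ for some real $c,h_j$. Since $\gamma$ is monotone in each coordinate, for every $j$
\[
\big|\E(-1)^{\varepsilon_1+\dots+\varepsilon_k}\gamma\big|\le\tfrac12\E\big|\gamma|_{\varepsilon_j=1}-\gamma|_{\varepsilon_j=0}\big|=\big|\E(-1)^{\varepsilon_j}\gamma\big|.
\]
By Bessel's inequality, the squares of the $k$ right sides sum to at most one. Hence $\tilde\iota_k(t)\le\eta/\sqrt k$.\epf

\pf{Theorem \ref{th:gen}}
Take two models with the same $Q$. Then $\tilde P=e^FP$, where $F=\log\pi-\log\tilde\pi+\text{const}$ is continuous on $C[0,1]$. Let $k$ exceed both orders. Let $\bar\Sigma$ be the closure of $\Sigma$ in $C[0,1]$, and let $C_0=\{v\in C[0,1]:v(0)=0\}$. Moves are dense in $C_0$, so $\bar\Sigma+C_0=\bar\Sigma$.

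By Lemma \ref{lem:move}, $\Delta_{u_1}\cdots\Delta_{u_k}F=0$ on $\bar\Sigma$ for moves on disjoint windows. The identity $\Delta_{u+w}F(x)=\Delta_uF(x)+\Delta_wF(x+u)$ extends this to finite sums of moves, provided all windows involved are disjoint. Given $v_1,\dots,v_k\in C_0$, cut $[0,1]$ into $N$ equal cells and place $k$ disjoint windows in the interior of each. Let $u_j$ make the increment of $v_j$ over each cell monotonically within the $j$-th window of that cell. Then $u_j\to v_j$ uniformly as $N\to\infty$, so
\begin{equation}\label{eq:poly}
\Delta_{v_1}\cdots\Delta_{v_k}F=0\quad\text{on }\bar\Sigma,\qquad v_1,\dots,v_k\in C_0.
\end{equation}

(a) For $x\in\bar\Sigma$, the sequence $F(x(0)+j\{x-x(0)\})$, $j=0,1,\dots$, is bounded, and it is polynomial in $j$ by \eqref{eq:poly}. It is therefore constant, and $F(x)$ depends only on $x(0)$. Since $X(0)$ has the same law in both models, $F=0$ almost surely.

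(b) By Proposition \ref{pr:ex}(a), \eqref{eq:poly} holds with $k=2$. By continuity it extends to all base points and directions in $L^2$. Thus $F-F(0)$ is additive and continuous, and $F=c+\langle\beta,\cdot\rangle$. As $F$ depends only on the scores of the two models, $\beta$ lies in the span of their weight functions and is analytic. With $B(t)=\int_t^1\beta$ we have $F(X)=c+B(0)X(0)+\int_0^1BY$. Equality of the laws on $[0,d_{\min}]$ and the Markov property give
\[
1=\E\big[e^F\bigm|X|_{[0,d_{\min}]}\big]=h\,\exp\Big\{c+B(0)X(0)+\int_0^{d_{\min}}BY\Big\},
\]
where $h$ is a function of the Markov state at $d_{\min}$. For a window $I\subset(0,d_{\min})$, it follows that $\int_IBY$ is almost surely a function of the exterior. By (A1), $B=0$ on $I$. Analyticity gives $\beta=0$, so $\tilde P=P$.\epf

\subsection{Estimation and Testing}
Let $\E_0$ denote expectation for independent $X_1,X_2\sim P$ and uniform $S$. Write $Df=D_Sf(X_1,X_2)$ and $f_0=\log\pi$.

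\begin{lemma}\label{lem:swap}
Assume (M).

(i) For every $s$, the swap is an involution that preserves $P\otimes P$.

(ii) Let $f_0$ be bounded and $L=\E L_n$. For bounded measurable $f$, $L(f)\ge L(f_0)$, with equality only if $D(f-f_0)=0$ almost surely.

(iii) Under (A1), a bounded continuous $f$ on $L^2$ with $Df=0$ almost surely is constant.
\end{lemma}

\pf{Lemma \ref{lem:swap}}
(i) The swapped pair has the same $\tau_s$, so the swap is an involution. The time $\tau=\tau_s$ is a stopping time of the pair. For $\tau^N=2^{-N}\lceil2^N\tau\rceil$, independence and (M) show that, given the past at $\tau^N$, the two future derivatives have law $\kappa_{\tau^N,Y_1(\tau^N)}\otimes\kappa_{\tau^N,Y_2(\tau^N)}$. Integrate bounded continuous functions of the futures over events in the past at $\tau$, and let $N\to\infty$. Continuity of the paths and of $\kappa$ gives the same statement at $\tau$. On $\{\tau<1\}$ the two factors coincide, so the futures are exchangeable. On $\{\tau=1\}$ the swap is the identity.

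(ii) Put $p=\pi(X_1)\pi(X_2)$ and $p^*=pe^{Df_0}$. The swap exchanges $p$ and $p^*$ and changes the sign of $Df$. Therefore
\[
L(f)=\E_0[p\,\ell(Df)]=\tfrac12\E_0[p\,\ell(Df)+p^*\ell(-Df)].
\]
The function $u\mapsto p\,\ell(u)+p^*\ell(-u)$ has its unique minimum at $\log(p^*/p)=Df_0$.

(iii) For almost every $s\in(0,1)$, $D_sf=0$ almost surely. Fix such an $s$, and take $x\in\Sigma$, $h>0$ and a small $\delta>0$. Let $u_1,u_2$ be nondecreasing moves of height $h$ whose derivatives are positive exactly on $(s-\delta,s+\delta)$ and $(s+\delta,s+2\delta)$, respectively. The pair $(x+u_1,x+u_2)$ lies in $\Sigma\times\Sigma$. The difference of its slopes is positive on $[s,s+\delta)$ and negative on $(s+\delta,s+2\delta)$. Hence $\tau_s$ and $D_sf$ are continuous at this pair, and $D_sf$ vanishes there. The swapped pair is $(x+u_1+u_2,x)$. Letting $\delta\downarrow0$ gives
\[
f(x+2he_s)-2f(x+he_s)+f(x)=0,
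\]
first on $\Sigma$ and then on its closure $L^2$. The sequence $f(x+jhe_s)$, $j\ge0$, is thus affine and bounded, so $f(x+he_s)=f(x)$. These $e_s$ span a dense subspace, so $f$ is constant.\epf

\medskip
For a function $\phi(s,x_1,x_2)$ with values in a Hilbert space, put
\[
\U\phi=\frac1{n(n-1)}\sum_{i\ne j}R_iR_j\int_0^1\phi(s,X_i,X_j)ds.
\]
Hoeffding's variance bound for $U$-statistics gives
\begin{equation}\label{eq:U}
\E\|\U\phi-\E\U\phi\|^2\le2\,\E_0\|\phi\|^2/n.
\end{equation}
Below, $c$ and $C$ are positive constants that do not depend on $n$.

\pf{Theorem \ref{th:cons}}
Let $r=(\log n)^{1/3}$ and $\lambda_n=(\log n)^{-1/4}$. By the usual entropy bound for Lipschitz functions, the ball $\{\|x\|_{C^1}\le r\}$ can be split into $\exp(Cr^2)=n^{o(1)}$ cells of $L^2$-diameter at most $1/r$. As a function of $(X_1,X_2,X_1^*,X_2^*)$, the loss $\ell(Df)$ is bounded and Lipschitz with constants $C(1+\|f\|_\BL)$. Each of the four curves has law $P$, so it falls outside the ball with probability $O(1/r)$. Replace the loss by a constant on each product of four cells, and apply \eqref{eq:U} to the indicators of these products. This gives
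\[
\rho_n:=\sup_f\frac{|L_n(f)-L(f)|}{1+\|f\|_\BL}=O_p\big(r^{-1}+n^{-1/2+o(1)}\big)=o_p(\lambda_n).
\]
By the definition of $\widehat f$,
\[
L(\widehat f)-L(f_0)+(\lambda_n-\rho_n)\|\widehat f\|_\BL\le(\lambda_n+\rho_n)\|f_0\|_\BL+2\rho_n+1/n.
\]
Since $L(\widehat f)\ge L(f_0)$, we obtain $\|\widehat f\|_\BL\le\|f_0\|_\BL+o_p(1)$ and $L(\widehat f)\to L(f_0)$ in probability.

Every sequence in $\{\|f\|_\BL\le\|f_0\|_\BL+1\}$ has a subsequence converging pointwise within this set, by a diagonal argument. The set is therefore compact in $L^2(P)$. On it, $L$ is continuous, and by Lemma \ref{lem:swap} its minimizers differ from $f_0$ by constants. Hence $\widehat f-f_0-c_n\to0$ in $L^2(P)$ in probability, for some bounded random constants $c_n$. The same cell argument, applied to single curves, gives $n^{-1}\sum_i(\widehat f-f_0-c_n)^2(X_i)\to0$ in probability. The constants cancel in $w_i$. By the Cauchy--Schwarz inequality and the moment condition, replacing $\widehat f$ by $f_0$ changes both estimators by $o_p(1)$ in the supremum norm. Since $\E[R/\pi(X)\mid X]=1$, the law of large numbers in $C[0,1]$ and $C([0,1]^2)$ completes the proof.\epf

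\pf{Theorem \ref{th:rootn}}
Regard $\mathcal F_n$ as a subspace of $L^2(P)$, and read suprema as essential suprema. Its dimension is $J=O(n^{1/4})$.

\smallskip\noindent\textbf{I: Properties of $\mathcal F_n$.} There is $f_n\in\mathcal F_n$ with $\|f_n-f_0\|_\infty\le Cn^{-1/2}$, and all $f\in\mathcal F_n$ satisfy
\begin{equation}\label{eq:gap}
\|f\|_\infty^2\le CJ\,\E f(X)^2,\qquad c\operatorname{Var}f(X)\le\E_0(Df)^2\le16\operatorname{Var}f(X).
\end{equation}
The last inequality follows from Lemma \ref{lem:swap}(i). In case (a), take $f_n=f_0$; the other bounds follow from finite dimensionality and Lemma \ref{lem:swap}(iii). In case (b), Taylor's theorem provides $f_n$. The density of $\xi$ is bounded above and below on $\mathcal K$, so the first inequality follows from the equivalence of norms for polynomials on a subcube. It remains to prove the lower bound for $\E_0(Df)^2$ in case (b).

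Fix a window $I$ and a disjoint window $I'$ to its right. Let $\Omega_0$ be the event that $S$ and $\tau_S$ both lie in the open gap between them. It has positive probability, by the construction in Lemma \ref{lem:swap}(iii). Condition on $S$ and on the exteriors of $I,I'$ for both curves. This determines whether $\Omega_0$ occurs and, if so, the value of $\tau_S$. On $\Omega_0$, write the score vector of $X_i$ as $v_i+w_i$, where $w_i$ is the contribution of $Y_i|_{[\tau_S,1]}$. The swapped curves have scores $v_1+w_2$ and $v_2+w_1$. By Proposition \ref{pr:ex}(a), the four blocks are conditionally independent. So $v_1,v_2,w_1,w_2$ are conditionally independent, and by assumption their densities are locally bounded away from zero. For every bounded box $\mathcal B\subset\R^{4K}$ there is thus $c_{\mathcal B}>0$ such that, for all $f=g(\xi)$,
\begin{equation}\label{eq:box}
\E_0(Df)^2\ge c_{\mathcal B}\int_{\mathcal B}\{g(v_1+w_2)+g(v_2+w_1)-g(v_1+w_1)-g(v_2+w_2)\}^2.
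\end{equation}

Let $\mathcal E$ be the closed subspace of $L^2(P)$ formed by the $g(\xi)$ with $g=0$ outside $\mathcal K$. Take $v_1\in[-a-1,a+1]^K$, $w_1\in[0,1]^K$ and $v_2,w_2\in[2a+2,2a+3]^K$. For $f\in\mathcal E$ only the term $g(v_1+w_1)$ survives in \eqref{eq:box}, and the integral equals $\int g^2$. So $D$ is bounded below on $\mathcal E$. All $\mathcal F_n$ lie in $\mathcal E+\mathcal T$, where the elements of $\mathcal T$ are extended by zero on $\mathcal K$. Since $\mathcal T$ is finite dimensional, this space and its image under $D$ are closed. If $Df=0$ for $f=g(\xi)$ in this space, the integrand in \eqref{eq:box} vanishes almost everywhere. Mollifying and differentiating in $v_1$ and $w_1$ shows that $g$ is affine almost everywhere. It is bounded outside $\mathcal K$, hence constant. The open mapping theorem now gives the lower bound in \eqref{eq:gap}, with $c$ independent of $n$.

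\smallskip\noindent\textbf{II: Expansion of $\widehat f$.} Let $b$ be the vector formed by an orthonormal basis of the mean-zero elements of $\mathcal F_n$, and let $Z=Db$. By \eqref{eq:gap}, $|b|^2+|Z|^2\le CJ$, and the eigenvalues of $\E_0ZZ^\top$ lie in $[c,16]$. Constants affect neither $L_n$ nor the weights, so we write $f=f_n+\theta^\top b$. The gradient of $L_n$ at $\theta=0$ and its Hessian are
\[
U=\U[\ell'(Df_n)Z],\qquad\widehat H(\theta)=\U[\ell''(Df_n+\theta^\top Z)ZZ^\top].
\]
The eigenvalues of $H=\E\widehat H(0)$ lie in $[c,C]$. Lemma \ref{lem:swap}(ii) gives $\E\U[\ell'(Df_0)Z]=0$. For unit vectors $v$, it follows that $|v^\top\E U|\le C\|f_n-f_0\|_\infty\E_0|v^\top Z|\le Cn^{-1/2}$. By \eqref{eq:U},
\[
|U|=O_p(\sqrt{J/n}),\qquad\|\widehat H(0)-H\|=O_p(J/\sqrt n).
\]
On $|\theta|\le J^{-1/2}$ the argument of $\ell''$ is bounded, so $\widehat H(\theta)\succeq c\widehat H(0)$. Also $|U|=o_p(J^{-1/2})$. By convexity, with probability tending to one there is a unique minimizer $\widehat\theta$, and $|\widehat\theta|=O_p(\sqrt{J/n})$. Since $|\ell'''|\le1$, its first order condition reads
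\begin{equation}\label{eq:foc}
0=U+\widehat H(0)\widehat\theta+\U[\rho Z],\qquad\sup|\rho|\le\sup(\widehat\theta^\top Z)^2=O_p(J^2/n).
\end{equation}

\smallskip\noindent\textbf{III: The weighted moments.} Let $\mathcal W$ be the Sobolev space of order one on $[0,1]$. The Hilbert space $\mathcal W\oplus(\mathcal W\otimes\mathcal W)$ embeds continuously into $C[0,1]\oplus C([0,1]^2)$. In it, let $M(X)$ be $(X,X\otimes X)$ minus its mean, so that $\E\|M(X)\|^2<\infty$. Put
\[
\Psi_n(f)=\frac1n\sum_iR_ie^{-f(X_i)}M(X_i),\qquad
\widehat A=\frac1n\sum_iR_ie^{-f_n(X_i)}M(X_i)b(X_i)^\top.
\]
By Bessel's inequality, $A=\E\widehat A$ has bounded Hilbert--Schmidt norm. Moreover, $\|\widehat A-A\|=O_p(\sqrt{J/n})$. Expanding the exponential gives $\Psi_n(\widehat f)=\Psi_n(f_n)-A\widehat\theta+O_p(J^2/n)$. The operator $B=AH^{-1}$ also has bounded Hilbert--Schmidt norm, so $\E_0\|BZ\|^2\le C$. Applying $B$ to \eqref{eq:foc} gives $A\widehat\theta=-BU+O_p(J^2/n)$, and thus
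\begin{equation}\label{eq:lin}
\Psi_n(\widehat f)=\Psi_n(f_n)+\U[\ell'(Df_n)BZ]+O_p(J^2/n).
\end{equation}
The first two terms have means $O(n^{-1/2})$ and variances $O(1/n)$, and $J^2/n=O(n^{-1/2})$. Since $\|\widehat f-f_0\|_\infty\to0$ in probability, $n^{-1}\sum_iR_ie^{-\widehat f(X_i)}\to1$. This proves (b). In case (a), $J$ is fixed and the two leading terms in \eqref{eq:lin} are centered, with kernels that do not depend on $n$. Hoeffding's projection, the central limit theorem in Hilbert space and the delta method give the Gaussian limit.\epf

\pf{Theorem \ref{th:test}}
Given $R_1,\dots,R_n$, the complete curves are independent with law $Q$. Under MCAR, $Q=P$. The swap then preserves the law of a pair and changes the sign of $V_j$. The $V_j$ are thus independent and symmetric, and $\widehat p$ is the $p$-value of a sign randomization test.

Under the alternative, with $p$ and $p^*$ as in the proof of Lemma \ref{lem:swap}, parts (i) and (iii) of that lemma give
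\[
\E_0[p\,Df_0]=-\tfrac12\E_0[(p^*-p)(\log p^*-\log p)]<0.
\]
This is the symmetrization used in Boltzmann's $H$-theorem. Let $Q^*$ be the average of the laws of $X_1^*$ and $X_2^*$ for a complete pair. The inequality says that $\int f_0\,dQ^*<\int f_0\,dQ$, so $Q^*\ne Q$. Their characteristic functionals therefore differ on a nonempty open subset of $L^2$, which has positive Wiener measure. Hence $\E V_1\ne0$. Since $\|V_j\|\le4$, Markov's inequality and the law of large numbers give $\widehat p\le16m/\|\sum_jV_j\|^2\to0$ in probability.\epf

\subsection{Examples, Counterexamples and Increasing Curves}
\pf{Proposition \ref{pr:ex}}
Under $P_0$ a block is conditionally a Brownian bridge, which has full support. Equivalent laws have equivalent conditional laws, so they satisfy (A1).

(a) Given its states at the ends of an interval, a Markov process inside the interval is independent of the past and the future \citep{Jam}. These states are determined by the exterior. So the blocks are conditionally independent, and $q=1$.

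(b) By \eqref{eq:q}, $\Gamma\log q=\Gamma\log(dP/dP_1)$. For $k>r$, every term of an approximating sum omits a block and has contrast zero. Under $P_1$, each of the $2^k$ curves in the contrast has law $P_1$, by (a). So the contrast of the limit vanishes almost surely. For a Gaussian law, consider the density ratios of $(X(0),Y(t_1),\dots,Y(t_N))$ along a dense sequence $(t_j)$. They converge to $dP/dP_0>0$ by martingale convergence, and their logarithms are quadratic polynomials.

(c) Let $B_\theta$ be a primitive of $b(\theta,\cdot)$. By Girsanov's theorem and It\^o's formula, $dP/dP_0$ is the average over $\theta$ of
\begin{equation}\label{eq:gir}
\exp\Big\{B_\theta(Y(1))-B_\theta(Y(0))-\frac12\int_0^1(b^2+\partial_yb)(\theta,Y(z))dz\Big\}.
\end{equation}
Changing $Y$ within $(t-\delta,t+\delta)\subset(0,1)$ changes the logarithm of this average by at most $C\delta$.

(d) The transformation acts on each block and on the exterior separately, as a homeomorphism.

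(e) The laws with densities $\E[dP/dP_0\mid X(0),Y(t_1),\dots,Y(t_N)]$, computed under $P_0$, have finite order by (b). They converge to $P$ in total variation by martingale convergence.

(f) The drift is bounded and Lipschitz, which gives (M) and the moment condition. By \eqref{eq:gir}, the conditional law of a block has a density relative to the Brownian bridge that is bounded above and below by constants. The analytic functions $\int_t^1\psi_j$ are linearly independent on every window. So under the bridge, $\xi$ is Gaussian with a nonrandom, nonsingular covariance matrix. Both density conditions follow.\epf

\pf{Proposition \ref{pr:lim}}
We compare with $(P_0,\pi\equiv1/2)$ and use the notation of \eqref{eq:alt}. For (a), take $G=(\log2)\Lambda(Y(1)-Y(1/2))$ plus a normalizing constant. For (b), let $e^G$ be the ratio of the $N(1/2,2)$ density to the $N(0,1)$ density at $\zeta$. Then $e^{-G}\le\sqrt2e^{1/8}<2$, the law $\tilde P$ is Gaussian, and $\tilde\pi$ is positive and continuous. In both cases the mean changes, and $\tilde P$ has order two by Proposition \ref{pr:ex}(b).

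For (c), let $r=2\sqrt{\log n}$ and $\theta=1/(2r)$, and let $\zeta_r$ be $\zeta$ clipped to $[-r,r]$. Put
\[
\tilde P=e^{\theta\zeta-\theta^2/2}P_0,\qquad\tilde\pi=\tfrac12e^{\theta^2/2-\theta\zeta_r}.
\]
For large $n$, $\tilde\pi\le1$ and $\|\log\tilde\pi\|_\BL\le C$. The law $\tilde P$ is a deterministic shift of $P_0$ of size $O(\theta)$, so it satisfies (A1), (M) and the moment bound. The measures $\tilde\pi\tilde P$ and $P_0/2$ agree on $\{|\zeta|\le r\}$, and an incomplete curve has the same law on $[0,1/2]$ in both models. The total variation distance between the observed samples is therefore at most $n(P_0+\tilde P)(|\zeta|>r)=O(1/n)$. Yet $\langle\tilde\mu-\mu,\psi\rangle=\theta$.\epf

\medskip\noindent\textbf{Increasing curves:}
Under the positive version of (A1) in Section \ref{sec:gen}, the proof of Lemma \ref{lem:move} applies to nondecreasing moves, although $\Sigma$ is no longer dense in $L^2$. The set $\bar\Sigma$ now consists of all continuous nondecreasing curves that start in the support of $X(0)$. Equation \eqref{eq:poly} holds for nondecreasing $v_j$, which is all that Theorem \ref{th:gen}(a) uses.

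The proof of Lemma \ref{lem:swap}(iii) uses only nondecreasing moves. It shows that, on the $L^2$-closure of $\Sigma$, $f$ is invariant under adding $he_s$ for $h>0$ and almost every $s$. By continuity, it is invariant under adding any bounded nonnegative nondecreasing function. For $x,z\in\Sigma$ and a large constant $c$, this gives $f(x)=f(x+z+c)=f(z)$. So $f$ is almost surely constant, which is all that Theorems \ref{th:cons}, \ref{th:rootn}(a) and \ref{th:test} use.

\begin{thebibliography}{99}

\bibitem[Aue et~al.(2026)]{AHO}
Aue, A., S.~H\"ormann, and M.~Ofner (2026). Inference for sparsely sampled Gauss--Markov processes under outcome-dependent dropout. arXiv:2609.23617.

\bibitem[Bartlett(1935)]{Bar}
Bartlett, M.~S. (1935). Contingency table interactions. {\em Supplement to the Journal of the Royal Statistical Society\/}~2, 248--252.

\bibitem[Chamberlain(1986)]{Cha}
Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. {\em Journal of Econometrics\/}~32, 189--218.

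\bibitem[Delaigle and Hall(2016)]{DH}
Delaigle, A. and P.~Hall (2016). Approximating fragmented functional data by segments of Markov chains. {\em Biometrika\/}~103, 779--799.

\bibitem[D'Haultf{\oe}uille(2010)]{DHa}
D'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. {\em Journal of Econometrics\/}~154, 1--15.

\bibitem[Evans and Didelez(2015)]{ED}
Evans, R.~J. and V.~Didelez (2015). Recovering from selection bias using marginal structure in discrete models. {\em Conference on Uncertainty in Artificial Intelligence}.

\bibitem[Fienberg(1972)]{Fie}
Fienberg, S.~E. (1972). The multiple recapture census for closed populations and incomplete $2^k$ contingency tables. {\em Biometrika\/}~59, 591--603.

\bibitem[Jamison(1974)]{Jam}
Jamison, B. (1974). Reciprocal processes. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete\/}~30, 65--86.

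\bibitem[Kalbfleisch(1978)]{Kal}
Kalbfleisch, J.~D. (1978). Likelihood methods and nonparametric tests. {\em Journal of the American Statistical Association\/}~73, 167--170.

\bibitem[Karlin and McGregor(1959)]{KM}
Karlin, S. and J.~McGregor (1959). Coincidence probabilities. {\em Pacific Journal of Mathematics\/}~9, 1141--1164.

\bibitem[Kneip and Liebl(2020)]{KL}
Kneip, A. and D.~Liebl (2020). On the optimal reconstruction of partially observed functional data. {\em The Annals of Statistics\/}~48, 1692--1717.

\bibitem[Kraus(2015)]{Kra}
Kraus, D. (2015). Components and completion of partially observed functional data. {\em Journal of the Royal Statistical Society, Series B\/}~77, 777--801.

\bibitem[Li et~al.(2021)]{LMT}
Li, W., W.~Miao, and E.~Tchetgen Tchetgen (2021). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. arXiv:2110.05776.

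\bibitem[Liang and Qin(2000)]{LQ}
Liang, K.-Y. and J.~Qin (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. {\em Journal of the Royal Statistical Society, Series B\/}~62, 773--786.

\bibitem[Liebl and Rameseder(2019)]{LR}
Liebl, D. and S.~Rameseder (2019). Partially observed functional data: the case of systematically missing parts. {\em Computational Statistics \& Data Analysis\/}~131, 104--115. arXiv:1711.07715.

\bibitem[Ma et~al.(2024)]{Ma}
Ma, T., K.~A. Verchand, T.~B. Berrett, T.~Wang, and R.~J. Samworth (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

\bibitem[Malinsky et~al.(2022)]{MST}
Malinsky, D., I.~Shpitser, and E.~J. Tchetgen Tchetgen (2022). Semiparametric inference for nonmonotone missing-not-at-random data: the no self-censoring model. {\em Journal of the American Statistical Association\/}~117, 1415--1423.

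\bibitem[Miao et~al.(2016)]{MDG}
Miao, W., P.~Ding, and Z.~Geng (2016). Identifiability of normal and normal mixture models with nonignorable missing data. {\em Journal of the American Statistical Association\/}~111, 1673--1683.

\bibitem[Molenberghs et~al.(2008)]{Mol}
Molenberghs, G., C.~Beunckens, C.~Sotto, and M.~G. Kenward (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. {\em Journal of the Royal Statistical Society, Series B\/}~70, 371--388.

\bibitem[Ofner et~al.(2025)]{OHKL}
Ofner, M., S.~H\"ormann, D.~Kraus, and D.~Liebl (2025). Testing the missing completely at random assumption for functional data. arXiv:2505.08721.

\bibitem[Verchand et~al.(2026)]{Ver}
Verchand, K.~A., A.~Pensia, S.~Haque, and R.~Kuditipudi (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

\bibitem[Whitney(1957)]{Whi}
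Whitney, H. (1957). On functions with bounded $n$th differences. {\em Journal de Math\'ematiques Pures et Appliqu\'ees\/}~36, 67--95.

\bibitem[Zheng et~al.(2024)]{Zhe}
Zheng, Y., Z.~Tang, Y.~Qiu, B.~Sch\"olkopf, and K.~Zhang (2024). Detecting and identifying selection structure in sequential data. arXiv:2407.00529.

\end{thebibliography}
\end{document}
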